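\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Small-Gain Conditions for Finitely Many Safety Violations under High-Relative-Degree Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unforced system with a barrier function of relative degree $r$ violates its safety constraint during at most $\lceil r/2\rceil$ time intervals, wherever it starts. We ask whether a bound of this kind survives interconnection. The usual small-gain condition does not provide one. For every $r\geq2$, two linear subsystems with arbitrarily small loop gain can leave and re-enter their joint safe set infinitely often, and this set then has no global barrier function of any order. For networks with arbitrary relative degrees, linearly bounded coupling and sector-bounded class $K$ functions, we bound the number of violations under a separation condition: the poles of the barrier inequalities, taken in pairs, lie in disjoint bands to the right of any unpaired poles, and a shifted small-gain inequality holds in each gap. For linear class $K$ functions and strongly connected networks the condition is also necessary, in the sense that otherwise some system with the given gains has infinitely many violations. For two subsystems of relative degree two, with linear class $K$ functions and each coupled only to the other, the worst case is either exactly four violations or infinitely many.
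\end{abstract}

\section{Introduction}

A safety-critical system does not always start in the set on which its safety has been certified. A fault, an impact or a change of constraints may put it elsewhere. It then matters how deep the resulting violations are. If each violation raises an alarm or trips a protection, it also matters how many there are.

Barrier functions certify safety through a differential inequality \cite{ames}. For constraints of high relative degree, this inequality is built from a chain of first-order operators \cite{nguyen,xiao,tan}. Input-to-state safety (ISSf) and ISSf-barrier functions (ISSf-BFs) account for external inputs \cite{kolathaya}, and they make the nonlinear small-gain method of \cite{jiang} available for safety.

Small-gain theorems for first-order barrier conditions were obtained in \cite{jagtap,lyu1}. Lyu, Xu and Hong \cite{lyu} treated a feedback loop of two high-relative-degree chains. They bounded the violation caused by inputs and showed that, without inputs, the violation caused by an unsafe start tends to zero. In their simulation such a trajectory enters the safe set once and stays there. They also pointed out the difficulty of merging the two chains into one compositional ISSf-BF. More recently, Wang, Liu and Jiang \cite{wang} proved a trajectory-based small-gain theorem for large networks that restricts the gains only at negative arguments. These results concern invariance and the depth of a violation. To our knowledge, the number of violations in an interconnection has not been studied.

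We consider two questions about the interconnected chains of \cite{lyu}:
\begin{itemize}
\item Does a small loop gain prevent violations from recurring forever?
\item If not, which condition on the gains does?
\end{itemize}

Our answers are the following. They are stated for zero input; Corollary~\ref{cor:input} covers bounded inputs when the chains are linear.
\begin{itemize}
\item One chain of length $r$ allows at most $\lceil r/2\rceil$ violations. For every $r\geq2$, two chains with arbitrarily small loop gain can allow infinitely many. Hence a global compositional ISSf-BF for the joint safe set need not exist.
\item For networks with arbitrary relative degrees, linearly bounded coupling and sector-bounded class $K$ functions, the number of violations is uniformly bounded under a separation condition. This condition consists of small-gain inequalities at real points that interlace the pairs of poles of the chains.
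\item For linear class $K$ functions and strongly connected networks, no weaker condition on the gains suffices. For two subsystems of relative degree two without self-coupling, the separation condition gives the bound four, which is sharp.
\end{itemize}

The closest earlier work lies in oscillation theory. The bound for one chain is a nonlinear form of P\'olya's generalized Rolle theorem \cite{polya}. Levin \cite{levin} and Hartman \cite{hartman} showed that a scalar linear time-varying equation is disconjugate if its frozen characteristic roots are real and separated by constants. Our separation condition is modeled on theirs, but it concerns coupled inequalities and exits from an orthant. The theory of cyclic feedback systems \cite{mallet} counts sign changes among the state components at a fixed time, whereas we count in time. Gain conditions at a shifted exponential rate also appear in dominance theory \cite{forni}, where they constrain the asymptotic behavior.

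Section~\ref{sec:one} treats a single chain and the counterexample. Section~\ref{sec:net} contains the main results, and Section~\ref{sec:ex} applies them to the coupled pendulums of \cite{lyu}. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\textbf{Notations.} We write $s^+=\max\{s,0\}$, $s^-=\max\{-s,0\}$ and $D=\mathrm{d}/\mathrm{d}t$. Vector inequalities, strict or not, hold in every component, and $e_i$ is the $i$th unit vector. The essential supremum of $|u(t)|$ is $\|u\|$, and $\rho(\cdot)$ is the spectral radius. A function of class $K$ (extended class $K$) is continuous and strictly increasing on $[0,\infty)$ (on $\R$) and vanishes at zero. The graph of a nonnegative matrix $[\kappa_{ij}]$ has an edge from $j$ to $i$ when $\kappa_{ij}>0$. The matrix is irreducible when this graph is strongly connected.

\section{Violations under High-Relative-Degree Safety Constraints}\label{sec:one}

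\subsection{A Single Barrier Function}

Consider $\dot x=f(x,u)$ with $f$ locally Lipschitz and with the constraint $h(x)\geq0$. Given extended class $K$ functions $\alpha_k\in C^{r-k}$, put
\begin{equation}\label{eq:chain1}
\eta_0=h,\qquad \eta_k=\dot\eta_{k-1}+\alpha_k(\eta_{k-1}),\quad k=1,\ldots,r .
\end{equation}
Following \cite{lyu}, we call $h$ an ISSf-BF with relative degree $r$ if $\eta_0,\ldots,\eta_{r-1}$ are $C^1$ functions of $x$ and $\eta_r\geq-\gamma(|u|)$ for all $x$ and $u$, with $\gamma$ of class $K$.

\begin{definition}
Let $h$ be a continuous scalar or vector function on a time interval. A time $t$ is \emph{safe} if $h(t)\geq0$, and \emph{unsafe} otherwise. A \emph{violation} is a connected component of the set of unsafe times.
\end{definition}

A scalar function $\xi$ has an \emph{alternation of length $L$} on an interval if it is alternately negative and nonnegative at some points $t_1<\cdots<t_L$ of that interval, with $\xi(t_L)<0$.

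\begin{lemma}\label{lem:rolle}
Let $\xi$ be $C^1$ and let $\alpha$ be of extended class $K$. If $\xi$ has an alternation of length $L\geq2$ on an interval, then $\zeta=\dot\xi+\alpha(\xi)$ has one of length $L-1$ there.
\end{lemma}

\begin{proof}
Suppose $\xi(t_q)\geq0>\xi(t_{q+1})$. Between the last zero of $\xi$ in $[t_q,t_{q+1})$ and $t_{q+1}$, the mean value theorem gives a point with $\xi<0$ and $\dot\xi<0$, so $\zeta<0$ there. Suppose instead $\xi(t_q)<0\leq\xi(t_{q+1})$. Then $\zeta=\dot\xi\geq0$ at the first zero of $\xi$ after $t_q$. In both cases the point lies in $(t_q,t_{q+1}]$.
\end{proof}

\begin{theorem}\label{thm:one}
If $h$ is an ISSf-BF with relative degree $r$, then every solution with $u\equiv0$ has at most $\lceil r/2\rceil$ violations.
\end{theorem}

\begin{proof}
If there are $N$ violations, then $h$ has an alternation of length $2N-1$. If $2N-1\geq r+1$, then by Lemma~\ref{lem:rolle} the function $\eta_{r-1}$ passes from a nonnegative value to a negative one. This is impossible, because $\dot\eta_{r-1}\geq-\alpha_r(\eta_{r-1})>0$ almost everywhere on $\{\eta_{r-1}<0\}$. Hence $2N-1\leq r$.
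\end{proof}

\subsection{Nonexistence of Compositional Barrier Functions}

For $r\geq2$ and $0<\kappa<c^r$ with $c>0$, consider the linear interconnection
\begin{equation}\label{eq:counter}
(D+c)^rh_1=\kappa h_2+u_1,\qquad (D+c)^rh_2=\kappa h_1+u_2
\end{equation}
with states $x_i=(h_i,\dot h_i,\ldots,h_i^{(r-1)})$. With $\alpha_k(s)=cs$ in both chains, it satisfies the small-gain condition of \cite[Theorem 2]{lyu}. Its loop gain $(\kappa/c^r)^2$ can be arbitrarily small.

\begin{corollary}\label{cor:none}
System \eqref{eq:counter} with $u\equiv0$ has a solution with infinitely many violations. Consequently, no function $H$ with $\{H\geq0\}=\{h_1\geq0,\ h_2\geq0\}$ is an ISSf-BF, for any relative degree and any choice of class $K$ functions.
\end{corollary}

\begin{proof}
Let $\omega=\kappa^{1/r}$. For $r=2$, take
\begin{equation}\label{eq:osc}
h_1(t)=e^{-ct}(e^{-\omega t}+\sin\omega t),\qquad h_2(t)=e^{-ct}(e^{-\omega t}-\sin\omega t).
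\end{equation}
Both are positive when $\omega t=m\pi$, and one is negative when $\omega t=(m+\frac12)\pi$, for $m=0,1,\ldots$. For $r\geq3$, take $h_1=h_2=\operatorname{Re}e^{\lambda t}$, where $\lambda$ is a nonreal root of $(\lambda+c)^r=\kappa$. The second assertion follows from Theorem~\ref{thm:one}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:none} shows that the difficulty noted in \cite{lyu} is a real obstruction. It concerns the joint safe set itself, and does not exclude a barrier function for a smaller set.
\end{remark}

\section{Small-Gain Theorem for the Number of Violations}\label{sec:net}

Consider the locally Lipschitz network
\begin{equation}\label{eq:net}
\dot x_i=f_i(x_1,\ldots,x_n,u),\quad i=1,\ldots,n,
\end{equation}
with constraints $h_i(x_i)\geq0$ of relative degrees $r_i\geq1$. Write $h=(h_1,\ldots,h_n)$, and suppose that
\begin{align}
&\eta_{i,0}=h_i,\qquad \eta_{i,k}=\dot\eta_{i,k-1}+\alpha_{i,k}(\eta_{i,k-1}),\quad k=1,\ldots,r_i,\label{eq:chain}\\
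&\eta_{i,r_i}\geq-\sum_{j=1}^n\kappa_{ij}h_j^--\gamma_i(|u|).\label{eq:ineq}
\end{align}
Here $\Gamma=[\kappa_{ij}]$ is nonnegative and $\gamma_i$ is of class $K$. The inequality $\eta_{i,r}\geq\phi_i(h_{3-i})-\gamma_i(|u_i|)$ of \cite{lyu} implies \eqref{eq:ineq} whenever the extended class $K$ gain $\phi_i$ satisfies $\phi_i(s)\geq\kappa_{i,3-i}\,s$ for $s\leq0$. We assume throughout that the extended class $K$ functions $\alpha_{i,k}$ are sector bounded:
\begin{equation}\label{eq:sector}
-\alpha_{i,k}(s)/s\in P_{i,k}\quad\text{for all } s\neq0,
\end{equation}
where $P_{i,k}\subset(-\infty,0)$ is a compact interval. For $\alpha_{i,k}(s)=c_{i,k}s$ we take $P_{i,k}=\{-c_{i,k}\}$, the pole of stage $k$.

A \emph{barrier trajectory} is a family of functions $\eta_{i,k}$ on a time interval, locally absolutely continuous for $k<r_i$, that satisfies \eqref{eq:chain} and \eqref{eq:ineq} with $u\equiv0$ almost everywhere. Every unforced solution of \eqref{eq:net} gives a barrier trajectory on its interval of existence.

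We group the stages of each chain in pairs, starting from the last stage. Thus the \emph{pairs} of chain $i$ are $(k,k+1)$ with $1\leq k<r_i$ and $r_i-k$ odd. The \emph{band} of such a pair is the convex hull of $P_{i,k}\cup P_{i,k+1}$. If $r_i$ is odd, stage $1$ is unpaired, and its \emph{tail} is $(-\infty,\max P_{i,1}]$. There are $B=\sum_i\lfloor r_i/2\rfloor$ bands, one for each pair. Put
\[
\Pi_i(\mu)=\prod_{k=1}^{r_i}\dist(\mu,P_{i,k}).
\]

\begin{definition}\label{def:sep}
A real number $\mu$ is a \emph{small-gain point} if it lies in no band and no tail, and there is a vector $v>0$ with
\begin{equation}\label{eq:sg}
\sum_{j}\kappa_{ij}v_j\leq\Pi_i(\mu)v_i,\quad i=1,\ldots,n.
\end{equation}
The \emph{separation condition} holds if there are small-gain points $\mu_0<\cdots<\mu_B$ and a numbering $\B_1,\ldots,\B_B$ of the bands such that $\B_m\subset(\mu_{m-1},\mu_m)$ for every $m$.
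\end{definition}

For irreducible $\Gamma$, \eqref{eq:sg} is solvable exactly when $\rho(\diag(\Pi_i(\mu))^{-1}\Gamma)\leq1$. At $\mu=0$, this is the nonstrict form of the usual small-gain condition. Since \eqref{eq:sg} is always solvable for large $|\mu|$, only the bounded gaps between bands and tails need to be checked.

\subsection{Two-Sided Comparison Technique}

A pair of stages can be estimated backward in time as well as forward. The next lemma gives the same bound in both directions.

\begin{lemma}\label{lem:comp}
Let $\xi$ and $\zeta$ be absolutely continuous on a compact interval containing $t_*$, and suppose that almost everywhere
\[
\dot\xi=a(t)\xi+\zeta,\qquad \dot\zeta=b(t)\zeta+w,\qquad w(t)\geq-\sum_lF_le^{\mu_lt}.
\]
Here $a$ and $b$ are measurable with values in $P=[\underline a,\bar a]$ and $Q=[\underline b,\bar b]$, the sum is finite and nonempty, $F_l>0$, and no $\mu_l$ lies in the convex hull of $P\cup Q$. Fix $\nu\in Q$ and put
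\[
\Sigma=\sum_l\frac{F_le^{\mu_lt_*}}{\mu_l-\nu}.
\]
If $\xi(t_*)\geq0$, then the strict inequality
\begin{equation}\label{eq:comp}
\xi^-(t)<\sum_l\frac{F_le^{\mu_lt}}{\dist(\mu_l,P)\dist(\mu_l,Q)}
\end{equation}
holds
\begin{itemize}
\item[(i)] for all $t\geq t_*$, provided $\zeta(t_*)\geq0$ and $\Sigma\geq0$;
\item[(ii)] for all $t\leq t_*$, provided $\zeta(t_*)\leq0$ and $\Sigma\leq0$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix I.
\end{proof}

By \eqref{eq:sector}, each pair $(k,k+1)$ of chain $i$ satisfies differential equations of this form, with $(\xi,\zeta,w)=(\eta_{i,k-1},\eta_{i,k},\eta_{i,k+1})$, $P=P_{i,k}$ and $Q=P_{i,k+1}$.

\subsection{Sufficiency and Necessity of the Separation Condition}

\begin{theorem}\label{thm:suff}
Suppose that \eqref{eq:sector} and the separation condition hold. Then there is a finite number $N$, depending only on $\Gamma$ and the intervals $P_{i,k}$, such that every barrier trajectory has at most $N$ violations.
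\end{theorem}

\begin{proof}
See Appendix II.
\end{proof}

We say that the chains are \emph{linear} if $\alpha_{i,k}(s)=c_{i,k}s$ for all $i$ and $k$. Then \eqref{eq:chain} and \eqref{eq:ineq} with $u\equiv0$ become
\begin{equation}\label{eq:lin}
p_i(D)h_i+\sum_j\kappa_{ij}h_j^-\geq0,\qquad p_i(s)=\prod_{k=1}^{r_i}(s+c_{i,k}).
\end{equation}
The order of the factors does not affect \eqref{eq:lin}, so for linear chains we always take $c_{i,1}\geq\cdots\geq c_{i,r_i}$. This is also the order that gives the largest certified set \cite[Theorem 8]{mousavi}.

\begin{theorem}\label{thm:nec}
Let $n\geq2$, let $\Gamma$ be irreducible, and let the chains be linear. The following are equivalent:
\begin{itemize}
\item[(i)] the separation condition holds;
\item[(ii)] the number of violations is bounded uniformly over all barrier trajectories;
\item[(iii)] every barrier trajectory has finitely many violations.
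\end{itemize}
If they fail, there is a locally Lipschitz network \eqref{eq:net} that satisfies \eqref{eq:chain} and \eqref{eq:ineq} at every state and has an unforced solution for which both $h(t)>0$ and $\min_ih_i(t)<0$ occur at arbitrarily large times.
\end{theorem}

\begin{proof}
See Appendix III.
\end{proof}

For a loop of two subsystems of relative degree two, the best bound can be found exactly.

\begin{theorem}\label{thm:four}
Let $n=2$, $r_1=r_2=2$ and $\kappa_{11}=\kappa_{22}=0$, and assume \eqref{eq:sector}. The separation condition holds if and only if the two bands are disjoint and
\begin{equation}\label{eq:two}
\kappa_{12}\kappa_{21}\leq\Pi_1(\mu)\Pi_2(\mu)
\end{equation}
for some $\mu$ strictly between them. In that case every barrier trajectory has at most four violations. If in addition the chains are linear and $\kappa_{12}\kappa_{21}>0$, some barrier trajectory has exactly four.
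\end{theorem}

\begin{proof}
See Appendix IV.
\end{proof}

\begin{remark}[Scope of the Necessity Statement]
Theorem~\ref{thm:nec} determines what can be concluded from the gains alone. A particular system that fails the separation condition may still have finitely many violations because of further structure. Also, a finite count does not imply recovery in finite time, since the last violation may last forever while its depth tends to zero.
\end{remark}

\begin{remark}[Consequences for Tuning]
In a strongly connected network of linear chains, giving the same gains to two subsystems of relative degree at least two always breaks the separation condition. This is so however large the gains and however weak the coupling. On the other hand, the condition can be met for every $\Gamma$. Take $\Delta\geq1$ larger than every row sum of $\Gamma$, and keep the bands at distance at least $2\Delta$ from each other, from the tails and from zero. Then $v=(1,\ldots,1)$ satisfies \eqref{eq:sg} strictly at the midpoint of every bounded gap, and also at $\mu=0$.
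\end{remark}

\begin{remark}[Ideas of the Proofs]
If there are many violations, Lemma~\ref{lem:rolle} gives each pair many times $t_*$ with $\xi(t_*)\geq0=\zeta(t_*)$. We select one such time for each pair, in the order of the bands. We then combine the functions $e^{\mu_lt}$ into a positive weight for which $\Sigma=0$ at all the selected times. By Lemma~\ref{lem:comp}, the largest weighted violation is then strictly smaller than itself. Dividing by a positive weight in this way is the device behind the generalized maximum principle \cite{protter}. For necessity, there are two mechanisms. A gap without a small-gain point produces an oscillatory mode. Overlapping bands let subsystems hand a violation back and forth at a common decay rate.
\end{remark}

For linear chains, the same bounds apply under bounded inputs to the enlarged safe set of ISSf.

\begin{corollary}\label{cor:input}
Let the chains be linear and let the separation condition hold. Let $u$ be essentially bounded, and let $d\geq0$ satisfy $p_i(0)d_i\geq\sum_j\kappa_{ij}d_j+\gamma_i(\|u\|)$ for all $i$. Then along every solution of \eqref{eq:net}, the constraint $h+d\geq0$ has at most $N$ violations, with $N$ as in Theorem~\ref{thm:suff}. In the setting of Theorem~\ref{thm:four} it has at most four.
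\end{corollary}

\begin{proof}
Since $h_j^-\leq(h_j+d_j)^-+d_j$, the function $h+d$ satisfies \eqref{eq:lin}.
\end{proof}

Such a vector $d$ exists under the usual small-gain condition $\rho(\diag(p_i(0))^{-1}\Gamma)<1$.

\section{Illustrative Example}\label{sec:ex}

Consider the two pendulums on carts, joined by a spring, of \cite[Section IV]{lyu}. The constraints $h_i=\theta_i-\underline\theta_i\geq0$ on the angles have relative degree two. The decentralized safety filter designed there admits exactly the torques for which
\begin{equation}\label{eq:pend}
\eta_{i,2}\geq\kappa h_{3-i},\quad i=1,2,
\end{equation}
and the physical parameters used there give $\kappa=0.3$. Thus \eqref{eq:ineq} holds with $\kappa_{12}=\kappa_{21}=0.3$ and no external input.

\subsection{Identical Gains}

Let all four gains $c_{i,k}$ equal $1$. The loop gain is $0.09$, so the usual small-gain condition holds with a wide margin. Nevertheless, the torques that give equality in \eqref{eq:pend} produce the motion \eqref{eq:osc} with $\omega=\sqrt{0.3}$. The pendulums violate their constraints in turn and forever, with geometrically decreasing depth.

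The gains used in \cite{lyu} are $(c_{i,1},c_{i,2})=(20,10)$ for both pendulums, so both bands equal $[-20,-10]$. By Theorem~\ref{thm:nec}, no bound on the number of violations follows from \eqref{eq:ineq}. Any bound for this tuning must use more information, such as the form of \eqref{eq:pend} for $h_{3-i}>0$.

\subsection{Separated Gains}

Now take $(c_{1,1},c_{1,2})=(12,10)$ and $(c_{2,1},c_{2,2})=(20,18)$, which lie in the same range. At $\mu=-15$ we have $\Pi_1\Pi_2=225\geq0.09$. By Theorem~\ref{thm:four}, there are at most four violations, for every initial state and every nominal controller. The same holds for nonlinear functions with $\alpha_{1,k}(s)/s\in[10,12]$ and $\alpha_{2,k}(s)/s\in[18,20]$, since then $\Pi_1\Pi_2=81$ at $\mu=-15$.

\section{Conclusions}\label{sec:con}

Under high-relative-degree constraints, the small-gain condition at zero limits the depth of violations but not their number. For linearly bounded coupling and sector-bounded chains, the number is bounded when small-gain points separate the bands of poles. For linear chains on a strongly connected network, this condition is exact. We have determined the best bound only for two subsystems of relative degree two. Our general bound depends on the gains, and we do not know whether it can be made to depend on the relative degrees alone.

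\section*{Appendix I: Proof of Lemma~\ref{lem:comp}}

After a time shift, which replaces $F_l$ by $F_le^{\mu_lt_*}$, we may take $t_*=0$. The function $S(s)=\sum_lF_l/(\mu_l-s)$ is increasing on $Q$, and $S(\nu)=\Sigma$. Moreover, since $\mu_l$ lies on one side of both $P$ and $Q$,
\begin{equation}\label{eq:dist}
(\mu_l-a)(\mu_l-b)\geq\dist(\mu_l,P)\dist(\mu_l,Q)>0\quad\text{for } a\in P,\ b\in Q.
\end{equation}

(i) Since $\xi(0)\geq0$ and $\zeta(0)\geq0$, variation of constants gives, for $t\geq0$,
\begin{equation}\label{eq:fwd}
\zeta^-(t)\leq\int_0^te^{\bar b(t-s)}w^-(s)\,ds,\qquad
\xi^-(t)\leq\int_0^te^{\bar a(t-s)}\zeta^-(s)\,ds.
\end{equation}
Because $S(\bar b)\geq0$, the first inequality yields
\[
\zeta^-(t)\leq\sum_lF_l\frac{e^{\mu_lt}-e^{\bar bt}}{\mu_l-\bar b}\leq\sum_l\frac{F_le^{\mu_lt}}{\mu_l-\bar b}.
\]
The second then yields
\[
\xi^-(t)\leq\sum_lF_l\frac{e^{\mu_lt}-e^{\bar at}}{(\mu_l-\bar a)(\mu_l-\bar b)},
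\]
and \eqref{eq:comp} follows from \eqref{eq:dist}.

(ii) Since $\xi(0)\geq0\geq\zeta(0)$, variation of constants gives, for $t\leq0$,
\begin{equation}\label{eq:bwd}
\zeta^+(t)\leq\int_t^0e^{\underline b(t-s)}w^-(s)\,ds,\qquad
\xi^-(t)\leq\int_t^0e^{\underline a(t-s)}\zeta^+(s)\,ds.
\end{equation}
Because $S(\underline b)\leq0$, we obtain in turn
\[
\zeta^+(t)\leq\sum_lF_l\frac{e^{\underline bt}-e^{\mu_lt}}{\mu_l-\underline b}\leq\sum_l\frac{F_le^{\mu_lt}}{\underline b-\mu_l},
\qquad
\xi^-(t)\leq\sum_lF_l\frac{e^{\mu_lt}-e^{\underline at}}{(\mu_l-\underline a)(\mu_l-\underline b)}.
\]
Again \eqref{eq:comp} follows from \eqref{eq:dist}.

\section*{Appendix II: Proof of Theorem~\ref{thm:suff}}
\setcounter{subsection}{0}

Say that a barrier trajectory makes $M$ \emph{excursions} if there are safe times $s_0<\cdots<s_M$ with an unsafe time in each $(s_{q-1},s_q)$. A trajectory with at least $M+2$ violations makes $M$ excursions. It therefore suffices to find an $M$, depending only on $\Gamma$ and the $P_{i,k}$, for which $M$ excursions are impossible.

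We use induction on $n$. Deleting a subsystem preserves the separation condition: restrict the vectors in \eqref{eq:sg} and discard the surplus points $\mu_l$. So there is an $M'$ such that no network obtained by one deletion allows $M'$ excursions. For $n=1$ take $M'=1$.

A \emph{block} is a pair or an unpaired stage. The pair $(k,k+1)$ of chain $i$ has output $\eta_{i,k-1}$ and input $\eta_{i,k+1}$. An unpaired stage has output $h_i$ and input $\eta_{i,1}$. Each $h_i$ is the output of a block, and each input is either the output of a block or some $\eta_{i,r_i}$. A \emph{pin} of the pair $(k,k+1)$ is a time at which $\eta_{i,k-1}\geq0$ and $\eta_{i,k}=0$.

\subsection{Existence of Pins}

Let $\bar r=\max_ir_i$ and $L=\bar rM'$. Given excursions with safe times $s_q$, call $[s_{(q-1)L},s_{qL}]$ the $q$th \emph{round}. We show that every round contains a pin of every pair.

Each $h_i$ is negative somewhere in each interval $(s_q,s_{q+M'})$. For $n=1$ this is immediate. For $n>1$, the other components would otherwise form a barrier trajectory of the network without subsystem $i$ that makes $M'$ excursions. Hence on each round $h_i$ has an alternation of length $2\bar r\geq r_i+1$.

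Let $(k,k+1)$ be a pair of chain $i$, so that $k\leq r_i-1$. By Lemma~\ref{lem:rolle}, the $C^1$ function $\xi=\eta_{i,k-1}$ has an alternation of length three on the round. So $\{\xi\geq0\}$ has a component $[s,s']$, possibly a point, that lies between two negative values of $\xi$. Then $\xi(s)=\xi(s')=0$ and $\dot\xi(s)\geq0\geq\dot\xi(s')$. Thus $\eta_{i,k}(s)\geq0\geq\eta_{i,k}(s')$, and the continuous function $\eta_{i,k}$ has a zero in $[s,s']$. This zero is a pin.

\subsection{Minimal Length of a Round}

Choose $\bar c$ such that all $P_{i,k}\subset[-\bar c,0]$, and let $\bar\kappa=\max\{1,\max_i\sum_j\kappa_{ij}\}$. Consider a round of length $\ell\leq1$. Let $V>0$ be the largest negative part of any block output on it. Every block input is then at least $-\bar\kappa V$.

For a pair, \eqref{eq:fwd} and \eqref{eq:bwd}, applied from a pin, bound the negative part of the output by $e^{2\bar c}\ell^2\bar\kappa V$. An unpaired stage starts the round with $h_i\geq0$, so $h_i^-\leq\ell\bar\kappa V$. Hence $V\leq e^{2\bar c}\ell\bar\kappa V$. It follows that every round has length at least
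\[
\tau_0=e^{-2\bar c}/\bar\kappa .
\]

\subsection{Construction of the Weight}

Let $v^l$ satisfy \eqref{eq:sg} at $\mu_l$. For positive numbers $A_0,\ldots,A_B$ define
\[
W^l_{i,k}=v^l_i\prod_{q=1}^k\dist(\mu_l,P_{i,q}),\qquad
y_{i,k}(t)=\sum_{l=0}^BA_lW^l_{i,k}e^{\mu_lt},\quad 0\leq k\leq r_i .
\]
By \eqref{eq:sg},
\begin{equation}\label{eq:super}
\sum_j\kappa_{ij}y_{j,0}\leq y_{i,r_i}.
\end{equation}
If $\B_m$ is the band of the pair $(k,k+1)$ of chain $i$, fix $\nu_m\in P_{i,k+1}$ and put $C_{ml}=W^l_{i,k+1}/(\mu_l-\nu_m)$. Then $C_{m,m-1}<0<C_{mm}$.

We show that there is a $\tau>0$ with the following property. Whenever $t_1,\ldots,t_B$ satisfy $t_{m+1}-t_m\geq\tau$, the numbers $A_l>0$ can be chosen so that
\begin{equation}\label{eq:balance}
\sum_{l=0}^BC_{ml}A_le^{\mu_lt_m}=0,\quad m=1,\ldots,B.
\end{equation}
For $B=0$ there is nothing to prove. Otherwise let $\delta=\min_l(\mu_l-\mu_{l-1})$, and define
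\[
\bar A_0=1,\qquad \bar A_l=\bar A_{l-1}e^{(\mu_{l-1}-\mu_l)t_l},\qquad
E_{ml}=\frac{\bar A_le^{\mu_lt_m}}{\bar A_me^{\mu_mt_m}}.
\]
Then $E_{ml}/E_{m,l-1}=e^{(\mu_l-\mu_{l-1})(t_m-t_l)}$. Hence $E_{m,m-1}=E_{mm}=1$, and $0<E_{ml}\leq e^{-\delta\tau}$ for all other $l$.

With $A_l=z_l\bar A_l$ and $z_0=1$, \eqref{eq:balance} becomes the square linear system $\sum_lC_{ml}E_{ml}z_l=0$ in $z_1,\ldots,z_B$. As $\tau\to\infty$, its coefficients converge, uniformly in the $t_m$, to those of
\[
C_{m,m-1}z_{m-1}+C_{mm}z_m=0,\quad m=1,\ldots,B.
\]
This triangular system is nonsingular and has a positive solution. So the original system has a positive solution once $\tau$ is large enough, and this $\tau$ depends only on the $C_{ml}$ and $\delta$.

\subsection{Conclusion}

Let $R=\lceil\tau/\tau_0\rceil+1$ and $M=L(BR+1)$, and suppose that a barrier trajectory makes $M$ excursions. For $m=1,\ldots,B$, choose in round $mR$ a pin $t_m$ of the pair with band $\B_m$. Then $t_{m+1}-t_m\geq\tau$, so we can choose $A_l>0$ satisfying \eqref{eq:balance}.

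Let $\theta>0$ be the maximum of $\eta_{i,k}^-(t)/y_{i,k}(t)$ over $t\in[s_0,s_M]$ and all block outputs $\eta_{i,k}$. By \eqref{eq:ineq} and \eqref{eq:super}, every block input $\eta_{i,k}$ satisfies $\eta_{i,k}\geq-\theta y_{i,k}$ on this interval.

For the pair $(k,k+1)$ of chain $i$ with band $\B_m$, apply Lemma~\ref{lem:comp} with $t_*=t_m$, $\nu=\nu_m$ and $F_l=\theta A_lW^l_{i,k+1}$. We have $\zeta(t_*)=0$, and $\Sigma=0$ by \eqref{eq:balance}. So both parts of the lemma apply, and $\eta_{i,k-1}^-<\theta y_{i,k-1}$ on all of $[s_0,s_M]$.

For an unpaired stage, let $\bar a=\max P_{i,1}$. Every $\mu_l$ exceeds $\bar a$, because small-gain points avoid the tails. Since $h_i(s_0)\geq0$,
\[
h_i^-(t)\leq\theta\int_{s_0}^te^{\bar a(t-s)}y_{i,1}(s)\,ds<\theta\sum_l\frac{A_lW^l_{i,1}e^{\mu_lt}}{\mu_l-\bar a}=\theta y_{i,0}(t).
\]
Thus no block output attains the maximum $\theta$, a contradiction.

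\section*{Appendix III: Proof of Theorem~\ref{thm:nec}}
\setcounter{subsection}{0}

Theorem~\ref{thm:suff} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Suppose that (i) fails. We will construct a smooth solution $h$ of \eqref{eq:lin} on $\R$ for which both $h>0$ and $\min_ih_i<0$ occur at arbitrarily large times. This disproves (iii).

It also proves the last assertion. Let $\sigma_i(t)\geq0$ be the left-hand side of \eqref{eq:lin} along this solution; it is locally Lipschitz in $t$. The network
\[
p_i(D)h_i=-\sum_j\kappa_{ij}h_j^-+\sigma_i(s_i)+u_i,\qquad \dot s_i=1,
\]
with states $(h_i,\ldots,h_i^{(r_i-1)},s_i)$, then has the stated properties.

Because the gains are ordered, $p_i\leq0$ on the bands and the tail of chain $i$, and $p_i=\Pi_i>0$ elsewhere. We distinguish two cases.

\subsection{No Band Meets Another Band or a Tail}

The complement of the bands and tails consists of $B+1$ open intervals, with one band between any two consecutive ones. Since (i) fails, one of these intervals, say $G$, contains no small-gain point. It is therefore bounded, and
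\[
\varrho(\mu):=\rho\big(\diag(p_i(\mu))^{-1}\Gamma\big)>1\quad\text{for all }\mu\in G.
\]
Each endpoint of $G$ is a root of some $p_i$, and every node lies on a cycle of the graph. So $\varrho\to\infty$ at both endpoints, and $\varrho$ attains a minimum $\varrho_*>1$ at some $\mu_*\in G$.

The Perron eigenvalue is simple. Hence $\varrho$ and an associated eigenvector $v(\cdot)$ with $v(\mu_*)>0$ extend holomorphically to a complex neighborhood of $\mu_*$. The extension of $\varrho$ is not constant, since $\varrho$ is real analytic and unbounded on $G$. By the open mapping theorem, there is a $\lambda$ arbitrarily close to $\mu_*$ with $\varrho(\lambda)\in(1,\varrho_*)$. By minimality of $\varrho_*$ this $\lambda$ is not real, and we may assume $\operatorname{Re}v(\lambda)>0$.

The function $h(t)=\operatorname{Re}(v(\lambda)e^{\lambda t})$ satisfies
\[
p_i(D)h_i=\frac{1}{\varrho(\lambda)}\sum_j\kappa_{ij}h_j\geq-\sum_j\kappa_{ij}h_j^- .
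\]
At $t=m\pi/|\operatorname{Im}\lambda|$ all its components have the sign $(-1)^m$, as required.

\subsection{Some Band Meets Another Band or a Tail}

The \emph{state} of a smooth function $h$ is $x=(h_k^{(q)})_{1\leq k\leq n,\,0\leq q<r_k}$. Call $h$ \emph{free} if $p_k(D)h_k=0$ for all $k$, and call the left-hand side of the $k$th inequality in \eqref{eq:lin} the $k$th \emph{slack}. An \emph{arc} is a smooth $h$ on a compact interval such that, for every $k$,
\begin{itemize}
\item $p_k(D)h_k$ vanishes near both endpoints, and
\item the $k$th slack is positive on the closure of $\{t:p_k(D)h_k(t)<0\}$.
\end{itemize}
Arcs satisfy \eqref{eq:lin}. They remain arcs under time shifts, under multiplication by positive constants, and under addition of a sufficiently small free function. Two arcs with matching end states concatenate to an arc. Write $x\to x'$ if some arc leads from $x$ to a positive multiple of $x'$. This relation is transitive and is unchanged by positive scaling of either state.

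We look for a strictly safe state that returns to itself, in this sense, by way of an unsafe state. The first claim says that a subsystem in violation provides control over the others.

\begin{claim}\label{cl:steer}
There is an $\varepsilon>0$ with the following property. Let $\bar h$ be an arc on $[0,1]$ with $p_k(D)\bar h_k\geq0$ for all $k$, and with $\bar h_i\leq-1$ for some $i$.
\begin{itemize}
\item[(a)] If $\bar h\leq0$, then any state within $\varepsilon$ of its initial state is joined by an arc to any state within $\varepsilon$ of its final state.
\item[(b)] If $j\neq i$ and $\bar h_k\leq0$ for all $k\neq j$, then the final state of subsystem $j$ can be changed by any vector of norm at most $\varepsilon$. The new arc on $[0,1]$ has the same $h_i$, the same initial state, and the same final states of the other subsystems.
\end{itemize}
\end{claim}

\begin{proof}
Let $d(k)$ be the graph distance from $i$ to $k$, and let $\underline\kappa$ be the least positive entry of $\Gamma$. In case (a) let $Z$ be the set of all nodes. In case (b) let $Z$ consist of the nodes of a shortest path from $i$ to $j$, with $j$ omitted. Choose closed intervals $(0,1)\supset J_1\supset\cdots\supset J_n$ of positive length, each in the interior of the previous one. For $1\leq d<n$, choose a smooth $\beta_d\geq0$ that is supported in $J_d$ and equals $1$ on $J_{d+1}$.

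For $k\in Z\setminus\{i\}$, replace $\bar h_k$ by $\bar h_k-\delta^{d(k)}\beta_{d(k)}$, where $0<\delta<1$. Now every component $k\in Z$ is at most $-\delta^{d(k)}$ on $J_{d(k)+1}$. Each $k\in Z\setminus\{i\}$ has a predecessor in $Z$ at distance $d(k)-1$. So its slack on $J_{d(k)}$ is at least $\underline\kappa\delta^{d(k)-1}-C\delta^{d(k)}$, with $C$ independent of $\bar h$ and $\delta$. Fix $\delta$ so that these numbers are positive. Node $i$ in case (a), and node $j$ in case (b), also has a predecessor in $Z$. Its slack on $J_n$ is therefore at least $\underline\kappa\delta^{n-1}$.

Let $\chi$ be smooth, equal to $0$ to the left of $J_n$ and to $1$ to the right. Add $(1-\chi)F^0+\chi F^1$, where $F^0$ and $F^1$ are the free functions that give the desired changes of the initial and the final state. This changes $p_k(D)h_k$ only on $J_n$, and in case (b) only for $k=j$. It changes every slack by $O(\varepsilon)$. For $\varepsilon$ small, independently of $\bar h$, the slacks estimated above remain positive. Everywhere else $p_k(D)h_k=p_k(D)\bar h_k\geq0$. So the result is an arc.
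\end{proof}

Let $X(\mu,v)$ denote the state of $-ve^{\mu t}$ at $t=0$.

\begin{claim}\label{cl:local}
Let $v\geq0$, $v\neq0$ and $p_k(\mu)v_k\leq0$ for all $k$. Then $X(\mu,v)$ has an open neighborhood in which $x\to x'$ for all $x$ and $x'$.
\end{claim}

\begin{proof}
Scale $v$ so that $v_ie^{\mu t}\geq2$ on $[0,1]$ for some $i$, and write $X=X(\mu,v)$. Let $\bar h$ start from $X$ and solve $p_k(D)\bar h_k=-\psi(t)p_k(\mu)v_ke^{\mu t}$, where $\psi\geq0$ is smooth with compact support in $(0,1)$. If $v_k=0$, then $\bar h_k\equiv0$. As $\psi$ tends to $1$ in $L^1$, the state of $\bar h$ converges uniformly to that of $-ve^{\mu t}$. So for a suitable $\psi$, the arc $\bar h$ satisfies the hypotheses of Claim~\ref{cl:steer}(a) and ends within $\varepsilon/2$ of $e^\mu X$. Hence any $x$ near $X$ is joined to $e^\mu x'$ for any $x'$ near $X$.
\end{proof}

For real $\lambda_1\leq\cdots\leq\lambda_m$, let $g=g[\lambda_1,\ldots,\lambda_m]$ solve $\prod_q(D-\lambda_q)g=0$ on $\R$, with $g^{(m-1)}(0)=1$ and all lower derivatives zero at $0$. It is the divided difference of $\lambda\mapsto e^{\lambda t}$ at these points. Therefore $g(t)$ has the sign of $t^{m-1}$, and for every $q$,
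\begin{equation}\label{eq:asym}
\lim_{t\to+\infty}\frac{g^{(q)}(t)}{g(t)}=\lambda_m^q,\qquad
\lim_{t\to-\infty}\frac{g^{(q)}(t)}{g(t)}=\lambda_1^q .
\end{equation}
The next claim is an instance of the classical null controllability by small inputs (cf.\ \cite{barmish}).

\begin{claim}\label{cl:pull}
Let $[a',a]$ and $[b',b]$ be bands of chains $i$ and $j\neq i$, with $b\leq a$. Let $h$ be free, with $h_i(t)=-\delta g[a',a](t-t_0)$ for some $\delta>0$, with $(D-b')(D-b)h_j=0$, and with all other components zero. Then there is an arc, starting from the state of $h$ at time $t_0+1$, along which $h_i$ is unchanged and at whose end all other subsystems have zero state.
\end{claim}

\begin{proof}
Take $t_0=0$. Since $g[a',a](t)=e^{at}\int_0^te^{(a'-a)s}ds$, there is a $\delta'>0$ with $h_i\leq-\delta'e^{am}$ on $[m,m+1]$ for all $m\geq1$. Apply Claim~\ref{cl:steer}(b), rescaled, on these intervals in succession. Use only changes that keep the state of subsystem $j$ at integer times in the plane of states of solutions of $(D-b')(D-b)h_j=0$.

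In the coordinates $z_m=e^{-am}\big((D-b')h_j(m),\,h_j(m)\big)$, we can thus realize $z_{m+1}=Ez_m+\omega_m$ for any $|\omega_m|\leq\varepsilon'$, with $\varepsilon'>0$ independent of $m$. The matrix $E$ is lower triangular, with diagonal entries $e^{b-a}$ and $e^{b'-a}$ in $(0,1]$. So we can bring the first coordinate to zero in finitely many steps, and then the second.
\end{proof}

Now let a band $\B=[a',a]$ of chain $i$ meet $\B'$, another band or a tail, belonging to chain $j$. Take $\mu_*\in\B\cap\B'$. The set
\[
\{X(\mu,e_i):\mu\in\B\}\cup\{X(\mu_*,\vartheta e_i+(1-\vartheta)e_j):0\leq\vartheta\leq1\}\cup\{X(\mu,e_j):\mu\in\B'\}
\]
is connected, and Claim~\ref{cl:local} applies at each of its points. Let $\Oc$ consist of all positive multiples of the points of the resulting neighborhoods. Then $\Oc$ is open, and by connectedness and transitivity, $x\to x'$ for all $x,x'\in\Oc$. Define
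\[
\Oc^+=\{x: x'\to x\text{ for some }x'\in\Oc\},\qquad
\Oc^-=\{x: x\to x'\text{ for some }x'\in\Oc\}.
\]
Both sets are invariant under positive scaling. Both are open, because small free functions can be added to arcs. We show that $\Oc^+\cap\Oc^-$ contains a state at which $h=0$.

\emph{Case 1: $j=i$.} We may assume that $\B$ belongs to later stages than $\B'$. Since the poles are ordered, the stage just before the pair of $\B$ also has the pole $a'$. So $h=-g[a',a',a]e_i$ is free. By \eqref{eq:asym}, the direction of its state tends to that of $X(a',e_i)$ as $t\to-\infty$, and to that of $X(a,e_i)$ as $t\to+\infty$. Hence its state at $t=0$, where $h=0$, lies in $\Oc^+\cap\Oc^-$.

\emph{Case 2: $j\neq i$ and $\B'$ is a tail.} Then $r_j$ is odd, so $g_j=g[-c_{j,1},\ldots,-c_{j,r_j}]$ is positive for $t\neq0$. Take a smooth $\psi\geq0$ with compact support, not identically zero, and let
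\[
h_j(t)=-\int_t^\infty g_j(t-s)\psi(s)\,ds,
\]
with all other components zero. Then $p_j(D)h_j=\psi$, and $h_j$ vanishes for large $t$. By \eqref{eq:asym}, the direction of the state tends to that of $X(-c_{j,1},e_j)$ as $t\to-\infty$. Thus $0\in\Oc^+$. Being open and invariant under scaling, $\Oc^+$ is the whole state space. Finally, by \eqref{eq:asym}, the state of the free function $-g[a',a]e_i$ at $t=0$ lies in $\Oc^-$, and $h=0$ there.

\emph{Case 3: $j\neq i$ and $\B'=[b',b]$ is a band.} By symmetry we may assume $b\leq a$. The function $g[b',b]$ is negative for $t<0$. So by \eqref{eq:asym}, the state of $g[b',b]e_j$ at $t=0$ lies in $\Oc^+$. For small $\delta>0$, so does the state at $t=0$ of
\[
h=g[b',b]e_j-\delta g[a',a]e_i ,
\]
and $h(0)=0$. By Claim~\ref{cl:pull}, this state is joined by an arc to a state of $-\delta g[a',a]e_i$. From there the free motion enters $\Oc$, by \eqref{eq:asym}. So the state also lies in $\Oc^-$.

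In every case, the open set $\Oc^+\cap\Oc^-$ therefore also contains a state $x$ at which $h>0$. We have $x\to X(a,e_i)\to x$. So an arc of some duration $T>0$ leads from $x$ to $\theta x$, with $\theta>0$, through a state at which $h_i<0$. Extending it by $h(t+T)=\theta h(t)$ gives the required smooth solution on $\R$.

\section*{Appendix IV: Proof of Theorem~\ref{thm:four}}
\setcounter{subsection}{0}

There are no tails, so the outer points $\mu_0$ and $\mu_2$ always exist. At a point $\mu$ between the bands, \eqref{eq:sg} reads $\kappa_{12}v_2\leq\Pi_1v_1$ and $\kappa_{21}v_1\leq\Pi_2v_2$. These inequalities have a solution $v>0$ exactly when \eqref{eq:two} holds. This proves the first assertion. Fix such $\mu$ and $v$, and number the subsystems so that the band of chain $2$ lies to the left of $\mu$ and that of chain $1$ to the right.

\subsection{Upper Bound}

Suppose that there are five violations $I_1,\ldots,I_5$, listed in order of time. If $h_2$ were nonnegative on the convex hull of $I_1\cup I_2$, then $\eta_{1,2}\geq0$ there while $h_1$ has two violations. The proof of Theorem~\ref{thm:one} excludes this. So some component of $\{h_2<0\}$ ends at a time $s\leq\sup I_2$. In the same way, some component of $\{h_1<0\}$ begins at a time $s'\geq\inf I_4$. At these times,
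\[
h_2(s)=0\leq\eta_{2,1}(s),\qquad h_1(s')=0\geq\eta_{1,1}(s').
\]

Let $\theta$ be the maximum of $h_i^-(t)/(v_ie^{\mu t})$ over $i=1,2$ and $t\in[s,s']$. It is positive, since $I_3\subset[s,s']$. By \eqref{eq:ineq} and \eqref{eq:sg}, $\eta_{i,2}\geq-\theta\Pi_i(\mu)v_ie^{\mu t}$ on $[s,s']$. Apply Lemma~\ref{lem:comp} with this single exponential: part (i) to chain $2$ at $t_*=s$, where $\Sigma>0$, and part (ii) to chain $1$ at $t_*=s'$, where $\Sigma<0$. We obtain $h_i^-<\theta v_ie^{\mu t}$ on $[s,s']$ for both $i$. This contradicts the definition of $\theta$.

\subsection{Sharpness}

Let the chains be linear, with bands $[a',a]$ for chain $1$ and $[b',b]$ for chain $2$, so that $b<a'$. On $[-1,2]$ take the free function
\[
h_1(t)=-g[a',a](t-1),\qquad h_2(t)=g[b',b](t).
\]
Both components are positive on $(0,1)$, and $h_1<0$ for $t>1$. By Claim~\ref{cl:pull}, we can continue from $t=2$ and bring subsystem $2$ to the zero state without changing $h_1$. One more use of Claim~\ref{cl:steer}(b) brings it, at some time $T$, to the state of $-\delta g[b',b](t-T-2)$ with a small $\delta>0$.

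After time $T$, let $h_2$ move freely. Let $p_1(D)h_1$ be a smooth nonnegative pulse supported in $(T,T+1)$, large enough that $h_1(T+1)>0$. Then $h(T+1)>0$, and $h_2<0$ for $t>T+2$. So there are at least two violations after $t=\frac12$.

The substitution $t\mapsto1-t$ preserves the form of \eqref{eq:lin}, negates the poles, and turns the free function above into one of the same form with the two subsystems exchanged. Claims~\ref{cl:steer} and \ref{cl:pull} do not use the signs of the poles. The same construction therefore extends $h$ to the left of $t=-1$ with at least two violations before $t=\frac12$. By the upper bound, the resulting barrier trajectory has exactly four.

\end{document}
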